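\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,bibliography=totoc,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Dmax}{D_{\mathrm{max}}}
\DeclareMathOperator{\Covr}{Covr}
\DeclareMathOperator{\Inr}{Inr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On $\alpha$-controllability of the heat equation on discrete graphs from relatively dense sets: a short proof}
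\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the heat equation on a connected weighted graph with bounded weighted degree and bounded vertex weights, controlled on a set $D$ that is relatively dense in the length metric. M\"unch, Seifert, Stollmann and Tautenhahn proved that for every $\alpha>0$ this system is cost-uniformly $\alpha$-controllable in sufficiently large time. We give a short, self-contained proof. The control is a damping term on $D$, and the decay of the solution follows from one summation against an exponential of the distance to $D$. By a separate argument we also recover their weak observability estimate, with smaller constants.
\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 93B05, 93B07, 93D15, 05C63, 35K05
\\[1ex]
\textsf{\textbf{Keywords.}} controllability, feedback stabilization, weak observability, weighted graph, weighted Poincar\'e inequality
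\end{abstract}

\tableofcontents

\section{Introduction}

The heat equation on a weighted graph is the basic model of diffusion in a discrete medium, and it is natural to ask how far it can be steered by sources placed on some of the vertices. M\"unch, Seifert, Stollmann and Tautenhahn \cite{MSST26} studied this question on connected, possibly infinite graphs $(X,b,m)$ for which the weighted degree and the vertex weight $m$ are bounded. With $H$ the Laplacian in $\ell_2(X,m)$ and $D\varsubsetneq X$ the control set, the system reads
\[
 \dot f(t)=-Hf(t)+\1_Du(t),\qquad f(0)=f_0 .
\]
Their main theorem \cite[Theorem~3.2]{MSST26} assumes that $D$ is relatively dense in the length metric $d_L$. For each $\alpha>0$ and $r\in[1,\infty]$ it provides $T>0$ and $K\ge0$ such that every $f_0$ admits a control $u$ with
\[
 \norm{u}_{L_r((0,T);\ell_2(D,m|_D))}\le K\norm{f_0}
 \quad\text{and}\quad
 \norm{f(T)}\le\alpha\norm{f_0}.
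\]
They also show that this can fail for $\alpha=0$.

The proof in \cite{MSST26} has three stages. It starts from the low energy uncertainty principle of Lenz, Stollmann and Stolz \cite{LSS20}, which rests on a Voronoi decomposition of the graph, a lower bound for the Dirichlet Laplacian and a large coupling limit. A splitting into low and high energies then gives a weak observability estimate. Finally, a duality theorem \cite{TWX20,EGST24} produces the control. Lenz and Stollmann \cite{LS26} have since found a simpler approach to low energy uncertainty principles. On graphs it combines a Voronoi decomposition, local Poincar\'e inequalities and a selection of cells with small energy.

The proof in this note replaces all three stages by one elementary inequality. Let $\Dmax$ be the supremum of the weighted degree, $\beta:=\Dmax\sup m$, and $\chi_D$ the indicator function of $D$. On graphs as above, every non-empty $D\varsubsetneq X$ satisfies
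\begin{equation}\label{eq:intro}
 H+\Dmax\chi_D\ \ge\ \frac{\Dmax}{2}\,\euler^{-4\beta\, d_L(\cdot,D)}
\end{equation}
in the sense of quadratic forms. To prove this we look only at the first edge of a path to $D$, and use $\euler^{-t}\le1/t$ and $\abs{a+c}^2\le2\abs{a}^2+2\abs{c}^2$. No decomposition of the graph, volume bound or induction is needed. If $D$ is relatively dense, the right-hand side of \eqref{eq:intro} is bounded below by a positive constant. The feedback $u(t)=-\Dmax f(t)|_D$ then makes both state and control decay exponentially, and the theorem follows for all $\alpha>0$ and all $r$ at once. So do the two stabilizability corollaries of \cite{MSST26}.

Several of the ideas have a history. Strict positivity of $H+t\chi_D$ for relatively dense $D$ is known: it is an intermediate step in \cite{LSS20}. For its relation to uncertainty principles see also \cite[Corollary~2.8]{LS26} and reference~[6] of that paper, which we have not been able to consult. The closest predecessor of our proof of \eqref{eq:intro} is the Poincar\'e inequality of F\"uhr and Pesenson \cite[Theorem~1.1]{FP13}. They compare a function with its values at neighboring vertices, as we do, and then run an induction over a partition of the graph into layers. We replace the partition and the induction by an exponential weight that lets the error term be absorbed, a device familiar from Carleman and Agmon estimates. Stabilization by damping is classical; see \cite{AB93} for diffusion with absorption in Euclidean space and \cite{HHG06} for finite networks. What this note contributes is the short derivation of \eqref{eq:intro} and the resulting direct proof of the theorem.

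Our proof does not pass through the weak observability estimate \cite[Theorem~3.3]{MSST26}. That estimate has explicit constants of independent interest, so we also prove it from scratch, under the same assumptions and with smaller constants. We do not revisit the results of \cite{MSST26} on the failure of $0$-controllability and on necessary conditions.

Section~\ref{sec:graphs} fixes the setting and Section~\ref{sec:results} contains the statements. The whole proof of the main theorem is in Section~\ref{sec:proof-main}. Weak observability is treated in Section~\ref{sec:proof-obs}.

\section{Weighted graphs and Laplacians}\label{sec:graphs}

We work in the setting of \cite{MSST26}.

\paragraph{Graphs}
A \emph{weighted graph} $(X,b,m)$ consists of a countable set $X$, a function $m\colon X\to(0,\infty)$, also viewed as a measure, and a symmetric function $b\colon X\times X\to[0,\infty)$ that vanishes on the diagonal. An \emph{edge} is an unordered pair $\{x,y\}$ with $b(x,y)>0$. A \emph{path} is a finite sequence of vertices in which consecutive entries form edges. The standing assumptions are that any two vertices are joined by a path and that
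\[
 \Dmax:=\sup_{x\in X}\frac1{m(x)}\sum_{y\in X}b(x,y)<\infty,
 \qquad \sup_{x\in X}m(x)<\infty .
\]
With $\beta:=\Dmax\sup m$ we thus have
\begin{equation}\label{eq:beta}
 \sum_{y\in X}b(x,y)\le\Dmax\, m(x)\le\beta,\qquad x\in X.
\end{equation}
All our statements involve a set $D$ with $\emptyset\ne D\varsubsetneq X$, so the graph has an edge and $\Dmax,\beta>0$. We do not assume local finiteness, or positive lower bounds for $m$ or for the edge weights.

\paragraph{The length metric}
A path $\gamma=(x_0,\dots,x_k)$ has \emph{length} $L(\gamma):=\sum_{j=0}^{k-1}1/b(x_j,x_{j+1})$, and $d_L(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. We write $U_s(x)$ and $B_s(x)$ for the open and closed $d_L$-balls of radius $s$. For $D\varsubsetneq X$ put
\[
 \Omega:=X\setminus D,\qquad
 \rho(x):=\inf_{y\in D}d_L(x,y),\qquad
 \Covr(D):=\sup_{x\in X}\rho(x).
\]
Equivalently, $\Covr(D)$ is the infimum of all $s>0$ for which the balls $B_s(y)$, $y\in D$, cover $X$. The set $D$ is \emph{$d_L$-relatively dense} if $\Covr(D)<\infty$; it is then non-empty. For weak observability we also need
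\[
 \Inr(\Omega):=\sup\{s>0:\ U_s(x)\subseteq\Omega\text{ for some }x\in\Omega\},
 \qquad
 \vol(s):=\sup_{x\in X}m(B_s(x)).
\]

\paragraph{The Laplacian}
Let $\ell_2(X,m)$ be the Hilbert space of complex functions on $X$ with $\norm{f}^2:=\sum_x\abs{f(x)}^2m(x)<\infty$. The norm of a restriction $f|_D$ is taken in $\ell_2(D,m|_D)$. The \emph{weighted Laplacian} is
\[
 Hf(x):=\frac1{m(x)}\sum_{y\in X}b(x,y)\bigl(f(x)-f(y)\bigr).
\]
By \eqref{eq:beta} and the symmetry of $b$, it is a bounded self-adjoint operator with quadratic form
\[
 \cE(f):=\langle Hf,f\rangle=\frac12\sum_{x,y\in X}b(x,y)\abs{f(x)-f(y)}^2 ,
\]
and $0\le H\le2\Dmax$. In particular, $S_t:=\euler^{-tH}$ is a contraction for $t\ge0$.

\section{Main results}\label{sec:results}

The standing assumptions of Section~\ref{sec:graphs} apply to all statements, and $1/\infty:=0$.

\subsection{Controllability and weak observability}

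Let $\1_D\colon\ell_2(D,m|_D)\to\ell_2(X,m)$ denote extension by zero. The control problem is
\begin{equation}\label{eq:system}
 \dot f(t)=-Hf(t)+\1_Du(t),\quad t>0,\qquad f(0)=f_0\in\ell_2(X,m),\tag{$H,D$}
\end{equation}
and its solution is $f(t)=S_tf_0+\int_0^tS_{t-\tau}\1_Du(\tau)\,\drm\tau$.

\begin{definition}
Let $T>0$, $\alpha,K\ge0$ and $r\in[1,\infty]$. The problem \eqref{eq:system} is \emph{$(\alpha,T,r,K)$-controllable} if every $f_0\in\ell_2(X,m)$ admits a control $u\in L_r((0,T);\ell_2(D,m|_D))$ of norm at most $K\norm{f_0}$ for which $\norm{f(T)}\le\alpha\norm{f_0}$.
\end{definition}

The following is \cite[Theorem~3.2]{MSST26}, with an explicit control, time and cost.

\begin{theorem}\label{thm:main}
Let $D\varsubsetneq X$ be $d_L$-relatively dense and $r\in[1,\infty]$. Put
\[
 \omega:=\frac{\Dmax}{2}\,\euler^{-4\beta\Covr(D)}>0,
 \qquad K:=\Dmax\,\omega^{-1/r}.
\]
For every $f_0\in\ell_2(X,m)$, the feedback $u(t)=-\Dmax f(t)|_D$ in \eqref{eq:system} yields
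\begin{equation}\label{eq:decay}
 \norm{f(t)}\le\euler^{-\omega t}\norm{f_0}\quad(t\ge0),
 \qquad
 \norm{u}_{L_r((0,\infty);\ell_2(D,m|_D))}\le K\norm{f_0}.
\end{equation}
In particular, for every $\alpha>0$ the problem \eqref{eq:system} is $(\alpha,T,r,K)$-controllable for all $T>0$ with $T\ge\omega^{-1}\ln(1/\alpha)$.
\end{theorem}

The second result is not used in the proof of the first.

\begin{theorem}\label{thm:obs}
Let $D\varsubsetneq X$ be $d_L$-relatively dense. Then $C:=\Inr(\Omega)\vol(\Inr(\Omega))$ is finite and $C\norm{H}\ge1$. Put $\lambda:=1/(2C)$ and $\kappa_0:=7\sqrt{C\norm{H}}$. For all $T>0$, $\delta\in[0,1)$, $r\in[1,\infty]$ and $\varphi_0\in\ell_2(X,m)$,
\[
 \norm{S_T\varphi_0}\le
 \frac{\kappa_0}{((1-\delta)T)^{1/r}}\,
 \norm{(S_{(\cdot)}\varphi_0)|_D}_{L_r((\delta T,T);\ell_2(D,m|_D))}
 +\euler^{-\delta\lambda T}\norm{\varphi_0}.
\]
\end{theorem}

The estimate in \cite[Theorem~3.3]{MSST26} has the same $\lambda$, the constant $\kappa=8C\norm{H+1}^2$ in place of $\kappa_0$, and an additional factor $\kappa+1$ in the last term. It follows from Theorem~\ref{thm:obs} because $\kappa_0\le7C\norm{H}\le\kappa$.

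\subsection{Consequences for stabilization}

The two bounds in \eqref{eq:decay} are the ones that define cost-uniform open-loop stabilizability, and they are achieved by a bounded feedback operator. Thus \cite[Corollaries~3.9 and~3.11]{MSST26} need no further argument.

\begin{corollary}
If $D\varsubsetneq X$ is $d_L$-relatively dense, then \eqref{eq:system} is cost-uniformly open-loop stabilizable with respect to $L_r$ for every $r\in[1,\infty]$. It is also closed-loop stabilizable: with $Ff:=-\Dmax f|_D$ we have $\norm{\euler^{t(-H+\1_DF)}}\le\euler^{-\omega t}$ for all $t\ge0$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first prove \eqref{eq:intro}.

\begin{lemma}\label{lem:weight}
Let $\emptyset\ne D\varsubsetneq X$ and $w:=\euler^{-4\beta\rho}$. Then for all $f\in\ell_2(X,m)$,
\[
 \frac{\Dmax}{2}\sum_{x\in X}w(x)\abs{f(x)}^2m(x)\le\cE(f)+\Dmax\norm{f|_D}^2 .
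\]
\end{lemma}

\begin{proof}
Let $x\in\Omega$. Every path $\gamma=(x,x_1,\dots,x_k)$ from $x$ to $D$ has $L(\gamma)\ge1/b(x,x_1)+\rho(x_1)$. Since $\euler^{-t}\le1/t$ for $t>0$, this gives $4\beta\,\euler^{-4\beta L(\gamma)}\le b(x,x_1)w(x_1)$. Taking the supremum over $\gamma$ and using \eqref{eq:beta}, we get
\begin{equation}\label{eq:sub}
 4\Dmax\,m(x)w(x)\le4\beta\,w(x)\le\sum_{y\in X}b(x,y)w(y),\qquad x\in\Omega.
\end{equation}
Let $W:=\sum_{x\in X}w(x)\abs{f(x)}^2m(x)$, which is finite because $w\le1$. Multiply \eqref{eq:sub} by $\abs{f(x)}^2$ and sum over $x\in\Omega$. As $w=1$ on $D$,
\begin{align*}
 4\Dmax\bigl(W-\norm{f|_D}^2\bigr)
 &\le\sum_{x,y\in X}b(x,y)w(y)\abs{f(x)}^2\\
 &\le2\sum_{x,y\in X}b(x,y)w(y)\bigl(\abs{f(x)-f(y)}^2+\abs{f(y)}^2\bigr)
 \le4\cE(f)+2\Dmax W .
\end{align*}
The last step uses $w\le1$ for the first term and $\sum_xb(x,y)\le\Dmax m(y)$ for the second. Rearranging gives the claim.
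\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A:=H+\Dmax\chi_D$, a bounded self-adjoint operator. Since $\rho\le\Covr(D)$, Lemma~\ref{lem:weight} gives $A\ge\omega$. The function $f(t):=\euler^{-tA}f_0$ solves \eqref{eq:system} with $u(t)=-\Dmax f(t)|_D$, and
\[
 \frac{\drm}{\drm t}\norm{f(t)}^2=-2\langle Af(t),f(t)\rangle\le-2\omega\norm{f(t)}^2 .
\]
Hence $\norm{f(t)}\le\euler^{-\omega t}\norm{f_0}$ and $\norm{u(t)}\le\Dmax\euler^{-\omega t}\norm{f_0}$. The $L_r(0,\infty)$-norm of $t\mapsto\euler^{-\omega t}$ is at most $\omega^{-1/r}$, which proves \eqref{eq:decay}. For the last assertion, restrict $u$ to $(0,T)$ and note that $\euler^{-\omega T}\le\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}\label{sec:proof-obs}

The constant $C$ enters through the Dirichlet bound of \cite[Theorem~3.12]{LSS20}. We include a proof. The finiteness of $C$ and the estimate along a single path are obtained as in \cite[Proposition~2.1 and Theorem~3.2]{LSS20}. In place of the Voronoi decomposition used there, we count the paths through each edge, following the method of \cite{DS91}.

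\begin{lemma}\label{lem:dirichlet}
Let $D\varsubsetneq X$ be $d_L$-relatively dense, $R:=\Inr(\Omega)$ and $C:=R\vol(R)$. Then $C<\infty$, and $\norm{g}^2\le C\,\cE(g)$ for all $g\in\ell_2(X,m)$ that vanish on $D$.
\end{lemma}

\begin{proof}
We have $U_s(x)\subseteq\Omega$ if and only if $s\le\rho(x)$, so $R=\sup\rho<\infty$. By \eqref{eq:beta}, every edge has length at least $1/\beta$, and at most $(R+1)\beta$ edges of length at most $R+1$ meet any vertex. A path of length at most $R+1$ therefore has at most $(R+1)\beta$ steps, with at most $(R+1)\beta$ choices at each step. Thus the cardinality of $B_R(x)$ is bounded uniformly in $x$. As $m$ is bounded, $C<\infty$.

Let $0<\varepsilon\le1/\beta$. For each $x\in\Omega$ choose a path $\gamma_x$ from $x$ to $D$ without repeated vertices and with $L(\gamma_x)\le R+\varepsilon$. Since $g$ vanishes at its last vertex, the Cauchy--Schwarz inequality gives
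\begin{equation}\label{eq:path}
 \abs{g(x)}^2\le(R+\varepsilon)\sum_{\{y,z\}\text{ edge of }\gamma_x}b(y,z)\abs{g(y)-g(z)}^2 .
\end{equation}
Fix an edge $\{y,z\}$ with $g(y)\ne g(z)$. One of its endpoints, say $y$, lies in $\Omega$. If the edge belongs to $\gamma_x$, then $y$ is not the last vertex of $\gamma_x$, so $d_L(x,y)\le R+\varepsilon-1/\beta\le R$. The set of such $x$ therefore has measure at most $m(B_R(y))\le\vol(R)$. Multiplying \eqref{eq:path} by $m(x)$ and summing over $x\in\Omega$ yields $\norm{g}^2\le(R+\varepsilon)\vol(R)\,\cE(g)$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Lemma~\ref{lem:dirichlet} shows that $C<\infty$. Applied to the indicator function of a point of $\Omega$, it also gives $C\norm{H}\ge1$. For $f\in\ell_2(X,m)$ apply it to $g=f-\chi_Df$. Since $\cE^{1/2}$ is a seminorm,
\begin{equation}\label{eq:poincare}
 \norm{f}\le\norm{f|_D}+\sqrt{C\,\cE(f)}+\sqrt{C\,\cE(\chi_Df)}
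 \le\sqrt{C\,\cE(f)}+2\sqrt{C\norm{H}}\,\norm{f|_D}.
\end{equation}

Let $\tau\in(\delta T,T)$ and $f:=S_\tau\varphi_0$. If $\cE(f)\le\lambda\norm{f}^2$, then $\sqrt{C\,\cE(f)}\le2^{-1/2}\norm{f}$. As $2/(1-2^{-1/2})<7$, inequality \eqref{eq:poincare} gives $\norm{f}\le\kappa_0\norm{f|_D}$. If $\cE(f)>\lambda\norm{f}^2$, we use the classical convexity argument: by the spectral theorem and $\euler^t\ge1+t$,
\[
 \norm{\varphi_0}^2=\langle\euler^{2\tau H}f,f\rangle
 \ge\euler^{2\tau\lambda}\bigl\langle\bigl(1+2\tau(H-\lambda)\bigr)f,f\bigr\rangle
 \ge\euler^{2\tau\lambda}\norm{f}^2 .
\]
In both cases,
\[
 \norm{S_T\varphi_0}\le\norm{S_\tau\varphi_0}
 \le\kappa_0\norm{(S_\tau\varphi_0)|_D}+\euler^{-\delta\lambda T}\norm{\varphi_0}.
\]
Take the $L_r(\delta T,T)$-norm in $\tau$ and divide by $((1-\delta)T)^{1/r}$.
\end{proof}

\begin{remark}
By \eqref{eq:poincare}, the bound $\norm{H}\le2\Dmax$ and the Cauchy--Schwarz inequality,
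\[
 \norm{f}^2\le9C\bigl(\cE(f)+\Dmax\norm{f|_D}^2\bigr).
\]
So Theorem~\ref{thm:main} also holds, for the same feedback, with $\omega$ replaced by $1/(9C)$. This rate is preferable when $\Covr(D)$ is large and volumes grow slowly. Without information on volumes, the decay rate of this feedback can indeed be exponentially small in $\Covr(D)$. On the complete binary tree of depth $n\ge2$ with unit weights, let $D$ consist of the root. Then $\beta=\Dmax=3$ and $\Covr(D)=n$, and testing with a constant function gives $\min\sigma(H+\Dmax\chi_D)\le3/(2^{n+1}-1)$.
\end{remark}

\end{document}
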